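\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Face numbers of projected polyhedral cones\\ and linear vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a linear vector optimization problem have $q$ objectives and a bounded feasible set given by $k$ inequalities in $d$ variables. By McMullen's upper bound theorem, its upper image has at most as many minimal $j$-faces as the dual cyclic $d$-polytope with $k$ facets has $j$-faces. For $\sqrt d\ll q\ll d$ and $k\gg d^3$ we show that this bound is attained up to a factor $1-o(1)$ if $j\le(\frac12-\eps)q$, whereas only a fraction $o(1)$ of it can be attained if $j\ge(\frac12+\eps)q$. In particular, the maximal number of vertices of an upper image is asymptotically determined in this range. For $q\ge\lceil d/2\rceil+1$ the bound on the vertices is asymptotically sharp in every fixed dimension. For two objectives and fixed even $d$ we raise the lower bound of Amenta and Ziegler by a factor exponential in $d$, without closing the gap to the upper bound. The examples are constructed as cone projection problems.
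\end{abstract}

\section{Problem formulation and motivation}

Let $2\le q\le d<k$ be integers. An {\em instance} is a pair $(S,P)$, where $P\in\R^{q\times d}$ and $S=\{x\in\R^d:\;Ax\ge b\}$ is a nonempty bounded set given by $k$ inequalities. Writing $f_j$ for the number of $j$-dimensional faces, we ask for
\begin{equation}\label{N}
\tag{N} N_j(d,q,k):=\max\,\{f_j(P[S]):\;(S,P)\text{ is an instance}\},\qquad 0\le j<q.
\end{equation}
We will see that $N_0(d,q,k)$ is the largest number of vertices of the {\em upper image} $\P:=P[S]+\R^q_+$ of a linear vector optimization problem
\begin{equation}\label{VLP}
\tag{VLP} \min Px\ \text{ s.t. }\ Ax\ge b
\end{equation}
with bounded feasible set. A solution of \eqref{VLP} in the sense of \cite{Loehne14} contains a preimage of each of these vertices. Thus \eqref{N} asks how large the output of a solver can be.

Let $\mu_j(d,k)$ be the number of $j$-faces of the dual cyclic $d$-polytope with $k$ facets. The upper bound theorem \cite{McMullen70} gives $N_j(d,q,k)\le\mu_j(d,k)$. This estimate ignores the projection. Objective space algorithms, on the other hand, are motivated by the observation that many faces of $S$ collapse when $q$ is much smaller than $d$, see \cite{Benson98,Dauer93}. Is there a better upper bound theorem for upper images?

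The known examples leave much room for one. For even $d$, Amenta and Ziegler \cite{AmeZie99} constructed deformed products of $d/2$ polygons whose $(2k/d)^{d/2}$ vertices all survive a projection to the plane. Sanyal and Ziegler \cite{SanZie10} projected such products to $\R^q$ so that all faces of dimension less than $\lfloor q/2\rfloor$ survive. For $k\to\infty$ these examples reach a fraction of about $e^{-d/2}$ of McMullen's bound. We are not aware of a better general lower bound. The dual cyclic polytopes themselves can have very small shadows: for $d=4$ their planar projections have $O(k)$ vertices \cite{AmeZie96}. Topological obstructions to preserving a whole skeleton are given in \cite{RoeSan12}, and a sharp upper bound theorem is known for Minkowski sums \cite{AdiSan16}.

We approach \eqref{N} through the cone projection problem of L\"ohne \cite{Loehne14} and obtain the following results.
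\begin{itemize}
\item If $\sqrt d\ll q\ll d$ and $k\gg d^3$, then $N_j/\mu_j$ tends to $1$ for $j\le(\frac12-\eps)q$ and to $0$ for $j\ge(\frac12+\eps)q$ (Corollary \ref{cor_main}). So a polytope can have nearly the largest possible number of vertices and keep nearly all of them under a projection to little more than $\sqrt d$ dimensions.
\item For fixed $d$ and $q\ge\lceil d/2\rceil+1$, the ratio $N_0/\mu_0$ tends to $1$ as $k\to\infty$ (Theorem \ref{th_half}). For $d/2\le j<q$ we determine $N_j$ exactly (Proposition \ref{pr_exact}).
\item For $q=2$, fixed even $d$ and $k\to\infty$, the factor $2^{d/2}$ in the bound $2^{d/2}(k/d)^{d/2}$ of \cite{AmeZie99} can be replaced by $F_{d+1}-o(1)$, where $F_{d+1}$ is a Fibonacci number (Theorem \ref{th_two}).
\end{itemize}
We do not know whether the condition $q\gg\sqrt d$ is necessary. In particular, the asymptotic value of $N_0(d,2,k)$ is not determined here.

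Throughout we set $a:=\lfloor d/2\rfloor$, and $u\ll v$ means $u/v\to0$. Constants in $O$-terms are absolute. We use the upper bound theorem in the following form \cite{McMullen70}, \cite[Lecture 8]{Ziegler95}. Orient the edges of a simple $d$-polytope with at most $k$ facets by a generic linear function. Then at most $h_i$ vertices have exactly $i$ ascending edges, where
\begin{equation}\label{eq_h}
h_i=h_{d-i}=\binom{k-d-1+i}{i}\quad(0\le i\le a),\qquad\text{and}\qquad \mu_j(d,k)=\sum_{i=0}^d\binom ij h_i .
\end{equation}

\section{Connection to cone projection and vector optimization}

Let $n:=d-q$, and let $G\in\R^{k\times n}$ and $H\in\R^{k\times(q+1)}$ be such that $(G,H)$ has rank $d+1$. The cone projection problem of \cite{Loehne14} concerns the cone
\begin{equation}\label{P}
\tag{P} K=\{y\in\R^{q+1}:\;\exists x\in\R^n:\;Gx+Hy\ge0\}.
\end{equation}
We call an instance {\em generic} if $S$ is a simple $d$-polytope, $Ax>b$ has a solution, and at each vertex of $S$ any $q$ edge directions have linearly independent images under $P$.

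\begin{proposition}\label{pr_gen}
Every instance can be replaced by a generic one without decreasing any of the numbers $f_j(P[S])$. In a generic instance, the preimage in $S$ of a proper face of $P[S]$ is mapped bijectively onto this face. In particular, $N_j(d,q,k)\le\mu_j(d,k)$.
\end{proposition}
\begin{proof}
Decrease $b$ slightly and generically, then perturb $P$. This changes $P[S]$ arbitrarily little in the Hausdorff metric, in which $f_j$ is lower semicontinuous \cite[Section 5.3]{Gruenbaum03}. In a generic instance, a face of $S$ of dimension $e$ has an image of dimension $\min\{e,q\}$. The remaining claims follow from this.
\end{proof}

For a generic instance, the solutions of $Ax-tb\ge0$ form the cone over $S\times\{1\}$. In linear coordinates that include $y=(Px,t)$, this system takes the form \eqref{P}, and $K$ is the cone over $P[S]\times\{1\}$. By passing to another base of $K$ one can make almost all faces minimal. Here a face of $\P$ is called {\em minimal} if all its points are $\R^q_+$-minimal in $\P$.

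\begin{proposition}\label{pr_vlp}
Every minimal face of $\P$ is a face of $P[S]$. Conversely, for every instance $(S,P)$ there is an instance with the same $d,q,k$ whose upper image has at least $f_j(P[S])$ minimal $j$-faces for all $j\le q-2$, and at least $f_{q-1}(P[S])-1$ minimal facets.
\end{proposition}
\begin{proof}
A minimal face of $\P$ lies in $P[S]\subseteq\P$, which proves the first claim. For the converse we may assume that the instance is generic. Fix a facet $E_0$ of $K$, and choose a vector $v$ which violates the inequality of $E_0$ and satisfies all other facet inequalities strictly.

Every proper face $E\ne E_0$ of $K$ lies in a facet other than $E_0$. Add up the facet inequalities that are tight on $E$, giving $E_0$ a small weight if it occurs. This yields a linear function $\ell_E$ which is nonnegative on $K$, vanishes on $K$ exactly in $E$, and is positive at $v$. A suitable positive combination of all facet inequalities is a linear function $\eta$ which is positive on $K\setminus\{0\}$ and vanishes at $v$.

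Choose a basis $v^1,\dots,v^q$ of $\ker\eta$ so close to $v$ that all $\ell_E(v^i)$ are positive. Use coordinates on $\R^{q+1}$ in which the $v^i$ are the first $q$ unit vectors and $\eta(y)=y_{q+1}$. The new feasible set is the polytope $\{(x,y):\;Gx+Hy\ge0,\;y_{q+1}=1\}$, and the new objectives are $y_1,\dots,y_q$. Each nonzero proper face $E\neq E_0$ corresponds to the optimal face of a weighted sum with positive weights, which is a minimal face of the upper image.
\end{proof}

Our examples are certified by two properties of a set $I$ of inequalities in \eqref{P}. We call $I$ {\em regular} if the rows of $(G,H)$ indexed by $I$ are linearly independent and there is a feasible point at which exactly these inequalities are tight. We call $I$ {\em spanning} if $G_Ix\ge0$ implies $x=0$. In this case Farkas's lemma provides some $u\ge0$ with support $I$ and $G^Tu=0$.

Subsets of regular sets are regular, and supersets of spanning sets are spanning. Both properties persist under small perturbations of the data and under positive scaling of variables and inequalities. If there is a regular set with $d$ elements, the rank condition on $(G,H)$ holds automatically, since $k>d$. The next statement is the projection lemma \cite[Lemma 2.5]{SanZie10} in conic form.

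\begin{proposition}\label{pr_proj}
If \eqref{P} has a regular spanning set, there is an instance such that, for every $j<q$, $f_j(P[S])$ is at least the number of regular spanning sets with $d-j$ elements.
\end{proposition}
\begin{proof}
The set of all inequalities is spanning, so there is $\bar u>0$ with $G^T\bar u=0$. We have $\bar u^THy=\bar u^T(Gx+Hy)>0$ at every nonzero feasible point. Hence the feasible points with $\bar u^THy=1$ form a polytope $S$ in a $d$-dimensional affine space. The map $(x,y)\mapsto y$ sends $S$ into a $q$-dimensional affine space.

Let $I$ be regular and spanning with $|I|=d-j$. The points of $S$ at which $I$ is tight form a $j$-face $S_I$, which determines $I$. Take $u\ge0$ with support $I$ and $G^Tu=0$. The function $u^THy$ is nonnegative on $S$ and vanishes exactly on $S_I$. Thus $S_I$ is the full preimage of a face of the image. The projection is injective on $S_I$ because $G_I$ has trivial kernel.
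\end{proof}

\section{Problems which nearly attain McMullen's bound}

Set $\delta:=\sqrt{d^3/k}$. We assume $k\ge16d^3$, since otherwise the two theorems of this section are trivial for $c\ge 4$. By \eqref{eq_h} we have $h_{a-s}\le(a/k)^s\,k^a/a!$. Moreover, $\binom{i+1}j\le d\binom ij$ for $j\le i<d$. Summing geometric series, we obtain for $j\le a$
\begin{equation}\label{eq_mu}
\mu_j(d,k)\le(1+O(\delta))\,\frac{k^a}{a!}\cdot
\begin{cases}\binom aj&\text{if $d$ is even},\\[2pt] 2\binom aj+\binom a{j-1}&\text{if $d$ is odd}.\end{cases}
\end{equation}

Odd dimensions will be treated by prisms, so let $d=2a$ for the moment. Put $L:=\lceil\sqrt{dk}\,\rceil$ and $m:=\lfloor k/L\rfloor$. Then
\begin{equation}\label{eq_Lm}
L\ge d,\qquad m\ge4,\qquad a^2/L=O(\delta),\qquad L^a(m-2)^a\ge(1-O(\delta))\,k^a .
\end{equation}
We use $L$ {\em groups} of $m$ inequalities each,
\begin{equation}\label{eq_sys}
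\sum_{l=0}^d\sigma_l(i,t)\,T^{il}z_l\ge0\qquad(i=1,\dots,L,\quad t=1,\dots,m),
\end{equation}
where $T$ is large and the coefficients $\sigma_l(i,t)$ do not depend on $T$. In the resulting instance, inequalities can be repeated in order to have exactly $k$ of them.

The rows of \eqref{eq_sys} lie on a moment curve with modified coefficients. As for the signed cyclic cones of \cite{AllGauKat11}, only a few terms of each row matter. Let $\gamma_1\le\dots\le\gamma_d$ be real numbers, and put $\gamma_0:=-\infty$, $\gamma_{d+1}:=\infty$. The associated {\em limit system} is
\begin{equation}\label{eq_lim}
\sum_{l:\ \gamma_l\le i\le\gamma_{l+1}}\sigma_l(i,t)\,\zeta_l\ge0\qquad(i=1,\dots,L,\quad t=1,\dots,m).
\end{equation}

\begin{proposition}\label{pr_lim}
A set which is regular (spanning) in some limit system is regular (spanning) in \eqref{eq_sys} for all sufficiently large $T$.
\end{proposition}
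\begin{proof}
Substitute $z_l=T^{-(\gamma_1+\dots+\gamma_l)}\zeta_l$. In group $i$, the $l$-th term then carries the exponent $(i-\gamma_1)+\dots+(i-\gamma_l)$. This is maximal exactly if $\gamma_l\le i\le\gamma_{l+1}$. After dividing each inequality by its largest power of $T$, the system converges to \eqref{eq_lim} as $T\to\infty$.
\end{proof}

Different limit systems may be used for different sets, and also for the two properties of the same set. As there are finitely many sets, one value of $T$ serves for all of them.

For signs $s(1),\dots,s(m)\in\{\pm1\}$, we call $t<t'$ an {\em $s$-pair} if $t'$ is the first index after $t$ with $s(t')=s(t)$. There are at least $m-2$ such pairs.

\begin{proposition}\label{pr_reg}
Let $0=i_0<i_1<\dots<i_a<i_{a+1}=L+1$, and let $s_1,\dots,s_a$ be sign sequences. Assume that, for all $t$,
\begin{enumerate}[(i)]
\item $(\sigma_{2\nu-2},\sigma_{2\nu-1},\sigma_{2\nu})(i_\nu,t)=t^{2\nu-2}\,(1,\;s_\nu(t)\,t,\;t^2)$ for $\nu=1,\dots,a$,
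\item $\sigma_{2\nu}(i,t)>0$ whenever $i_\nu<i<i_{\nu+1}$, for $\nu=0,\dots,a$.
\end{enumerate}
Choose an $s_\nu$-pair $t_\nu<t'_\nu$ in group $i_\nu$ for $\nu=1,\dots,a$. Then these $d$ inequalities form a regular set for large $T$.
\end{proposition}
\begin{proof}
Take $\gamma_{2\nu-1}=\gamma_{2\nu}=i_\nu$ and write $\tau_\nu(t):=s_\nu(t)\,t$. In the limit system, the $\nu$-th pair is tight if and only if, as polynomials in $\tau$,
$$\zeta_{2\nu-2}+\zeta_{2\nu-1}\tau+\zeta_{2\nu}\tau^2=\zeta_{2\nu}\,\big(\tau-\tau_\nu(t_\nu)\big)\big(\tau-\tau_\nu(t'_\nu)\big).$$
These equations determine $\zeta$ from $\zeta_d$, so they are linearly independent. For $\zeta_d=1$ all $\zeta_{2\nu}$ are positive, because the two roots have the same sign. No other value $\tau_\nu(t)$ lies between the roots, so the other inequalities of group $i_\nu$ hold strictly. For $i_\nu<i<i_{\nu+1}$ the limit inequalities read $\sigma_{2\nu}(i,t)\zeta_{2\nu}\ge0$, and they hold strictly by (ii).
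\end{proof}

For typical $i_1,\dots,i_a$, Proposition \ref{pr_reg} uses only coefficients with $l=di/L+O(\sqrt d)$. The coefficients beyond this strip are free, and we choose them so that the same sets become spanning. The choice was suggested by von Stengel's interchange of adjacent labels between two cyclic polytopes \cite{Stengel99}. This leads to the main result.

\begin{theorem}\label{th_main}
There is an absolute constant $c$ with the following property. If $J\ge0$ is an integer and $2J+2\le q\le d<k$, then there is an instance such that, for all $j\le J$,
$$f_j(P[S])\ \ge\ \left(1-2\exp\Big(-\frac{(q-2J-2)^2}{4d}\Big)-c\,\sqrt{\frac{d^3}k}\,\right)\mu_j(d,k).$$
\end{theorem}
\begin{proof}
We may assume that the right-hand side is positive. Let $d$ be even first. We put $w:=q-2J$ and prove the bound with $(w-1)^2$ in place of $(w-2)^2$. Let $y=(z_0,\dots,z_q)$ and $x=(z_{q+1},\dots,z_d)$, and define
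$$\beta(i):=\frac{d\,(i-\frac12)}L+\frac w2,\qquad
\sigma_l(i,t):=\begin{cases}t^l&\text{if }l\le\beta(i),\\ 1&\text{if $l>\beta(i)$ and $t$ is odd},\\ -2^l&\text{if $l>\beta(i)$ and $t$ is even}.\end{cases}$$
Call a tuple of groups $i_1<\dots<i_a$ {\em good} if
\begin{equation}\label{eq_good}
2\nu\le\beta(i_\nu)<2\nu+w-2\qquad(\nu=1,\dots,a).
\end{equation}
As $\beta$ is positive and increasing, a good tuple satisfies the assumptions of Proposition \ref{pr_reg} with all signs equal to $+1$. Choose two consecutive inequalities in each group of a good tuple, and then delete one member from each of $j\le J$ of these pairs. The remaining set $I$ has $d-j$ elements and is regular.

We claim that $I$ is spanning. Put $r:=\lfloor n/2\rfloor+1$. Since $n<d-2J$, we have $r\le a-J$. Let $i'_1<\dots<i'_r$ be the first $r$ groups in which $I$ contains a complete pair. Then $i'_\kappa=i_\nu$ for some $\nu\le\kappa+J$, so \eqref{eq_good} gives
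\begin{equation}\label{eq_zone}
\beta(i'_\kappa)<q+2\kappa-2 .
\end{equation}
Take $\gamma_1=\dots=\gamma_q=0$ and $\gamma_{q+2\kappa-1}=\gamma_{q+2\kappa}=i'_\kappa$, as far as the indices do not exceed $d$. In the limit system, group $i'_\kappa$ keeps the terms $l-1,l,l+1$, where $l=q+2\kappa-1$ and variables with index above $d$ are read as zero. By \eqref{eq_zone}, the odd and the even member of the $\kappa$-th pair become, up to a positive factor,
\begin{equation}\label{eq_pair}
\zeta_{l-1}+\zeta_l+\zeta_{l+1}\ge0,\qquad -\tfrac12\zeta_{l-1}-\zeta_l-2\zeta_{l+1}\ge0 .
\end{equation}
Suppose that these inequalities hold with $y=0$. Their sum yields $\zeta_{l-1}\ge2\zeta_{l+1}$. Since $q+2r>d$, we get
$$0=\zeta_q\ge2\zeta_{q+2}\ge\dots\ge2^r\zeta_{q+2r}=0 .$$
All these variables vanish, and by \eqref{eq_pair} so do those in between. Hence $x=0$, and the claim follows from Proposition \ref{pr_lim}.

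Each good tuple thus gives at least $\binom aj(m-1)^a$ regular spanning sets of size $d-j$. Different tuples give different sets. To count the good tuples, let $U_1\le\dots\le U_a$ be an ordered sample of independent uniform points in $[0,1]$. Its Kolmogorov--Smirnov statistic is
$$D=\frac1{2a}+\max_\nu\Big|U_\nu-\frac{2\nu-1}{2a}\Big|.$$
The Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart90} states that $\Pr(D\ge\theta)\le2e^{-2a\theta^2}$ for $\theta>0$. Put $i_\nu:=\lceil LU_\nu\rceil$. If $D<(w-1)/(2d)$, then $L\ge d$ implies
$$\Big|\frac{d\,(i_\nu-\frac12)}L-(2\nu-1)\Big|<\frac{w-1}2-1+\frac12=\frac w2-1,$$
and \eqref{eq_good} follows. Two of the $i_\nu$ coincide with probability at most $a^2/L$, and each strictly increasing tuple has probability $a!/L^a$. So the number of good tuples is at least
$$\Big(1-2e^{-(w-1)^2/(4d)}-\frac{a^2}L\Big)\frac{L^a}{a!}.$$
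By \eqref{eq_Lm} and Proposition \ref{pr_proj}, there is an instance with
\begin{equation}\label{eq_count}
f_j(P[S])\ge\Big(1-2e^{-(w-1)^2/(4d)}-O(\delta)\Big)\binom aj\frac{k^a}{a!}\qquad(j\le J).
\end{equation}
In view of \eqref{eq_mu}, this settles the even case.

For odd $d$, apply \eqref{eq_count} to $(d-1,q-1,k-2)$. Then add a variable with range $[0,1]$ and use it as a further objective. The image becomes a prism, which has $2f_j+f_{j-1}$ faces of dimension $j$. The second case of \eqref{eq_mu} completes the proof.
\end{proof}

For fixed $d$ the exponential term in Theorem \ref{th_main} does not vanish. For vertices it can be removed if more than half of the dimensions are kept. The idea is to let the pairing within a group depend on the position of this group in the tuple.

\begin{theorem}\label{th_half}
If $\lceil d/2\rceil+1\le q\le d<k$, then $N_0(d,q,k)\ge\big(1-c\sqrt{d^3/k}\,\big)\,\mu_0(d,k)$ with an absolute constant $c$.
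\end{theorem}
\begin{proof}
By the prism argument it suffices to treat $d=2a$. An additional objective does not decrease the number of vertices, so let $q=a+1$. Put $s_\nu(t):=(-1)^t$ for odd $\nu$ and $s_\nu(t):=(-1)^{\lfloor t/2\rfloor}$ for even $\nu$. The members of an $s_\nu$-pair differ by $2$ in the first case, and by $1$ or $3$ in the second. In both cases $s_{\nu+1}$ takes opposite values on them. Define
$$\sigma_{2\nu}(i,t):=t^{2\nu},\qquad\sigma_{2\nu-1}(i,t):=s_\nu(t)\,t^{2\nu-1},\qquad x:=(z_3,z_5,\dots,z_{d-1}).$$
Proposition \ref{pr_reg} now applies to every tuple $i_1<\dots<i_a$. It yields at least $\binom La(m-2)^a$ regular sets of size $d$.

To see that they are spanning, take $\gamma_1=\gamma_2=0$, and $\gamma_{2\nu+1}=i_\nu-\frac12$, $\gamma_{2\nu+2}=i_\nu+\frac12$ for $\nu=1,\dots,a-1$. In the limit system the $\nu$-th pair becomes $\pm\zeta_{2\nu+1}\ge0$, which forces $x=0$. The claim follows from Propositions \ref{pr_lim} and \ref{pr_proj} together with \eqref{eq_mu} and \eqref{eq_Lm}.
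\end{proof}

\section{Faces above half the number of objectives}

Theorem \ref{th_main} requires $j<q/2$. When $q$ is small compared with $d$, this restriction reflects a loss that occurs in every instance.

\begin{theorem}\label{th_upper}
For $q/2\le j<q\le d<k$ one has
$$N_j(d,q,k)\le\Big(\frac{2j^2}{a\,(2j-q+1)}+\frac a{k-d}\Big)\,\mu_j(d,k).$$
\end{theorem}
\begin{proof}
Take a generic instance and orient the edges of $S$ by a generic linear function. By Proposition \ref{pr_gen}, the preimage of a $j$-face of $P[S]$ is a $j$-face of $S$. It is determined by its lowest vertex $v$ and by $j$ of the ascending edges at $v$. Let $v$ have $i$ ascending edges. We claim that the fraction of their $j$-subsets that arise in this way is at most
\begin{equation}\label{eq_frac}
\frac{2j^2}{i\,(2j-q+1)} .
\end{equation}
For $i\le q$ this is trivial, because $i(2j-q+1)\le i(2j+1-i)\le j(j+1)\le2j^2$.

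Let $i>q$, and assume that at least one subset arises. Then $Pv$ is a vertex of $P[S]$ whose only preimage in $S$ is $v$. The images of the ascending edge directions therefore lie in an open halfspace. After scaling they are $i$ points in general position in a $(q-1)$-dimensional affine space. Every subset that arises is the vertex set of a face of their convex hull. By the upper bound theorem, it suffices to estimate the fraction of $j$-sets $X\subseteq\{1,\dots,i\}$ that are faces of the cyclic $(q-1)$-polytope with $i$ vertices.

By Shephard's criterion \cite{Shephard68}, $X$ is such a face if and only if at most $q-1-j$ of its maximal runs of consecutive numbers have odd length and contain neither $1$ nor $i$. In that case at least $2j-q+1$ elements of $X$ have a neighbor in $X$ or belong to $\{1,i\}$. For a random $j$-set, the expected number of such elements is at most $2j(j-1)/i+2j/i=2j^2/i$. Markov's inequality gives \eqref{eq_frac}.

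We apply \eqref{eq_frac} to the vertices with $i\ge a$. By \eqref{eq_h}, they account for the first term of the bound. The other vertices contribute at most
\[
\binom aj\sum_{i<a}h_i=\frac a{k-d}\binom aj h_a\le\frac a{k-d}\,\mu_j(d,k).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_main}
Let $\eps>0$ be fixed, and let $d\to\infty$ with $\sqrt d\ll q\ll d$ and $k\gg d^3$. Then, uniformly in $j$,
$$\frac{N_j(d,q,k)}{\mu_j(d,k)}\ \longrightarrow\ \begin{cases}1&\text{if }0\le j\le(\frac12-\eps)q,\\[2pt]0&\text{if }(\frac12+\eps)q\le j<q.\end{cases}$$
The same holds for the maximal number of minimal $j$-faces of the upper image of \eqref{VLP} with bounded feasible set. The first limit does not require $q\ll d$, and one sequence of problems attains it for all these $j$ at once.
\end{corollary}
\begin{proof}
Combine Theorem \ref{th_main} for $J=\lfloor(\frac12-\eps)q\rfloor$, Theorem \ref{th_upper}, and Propositions \ref{pr_gen} and \ref{pr_vlp}.
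\end{proof}

\section{Two objectives}

Theorem \ref{th_main} says nothing for $q=2$, but deformed products are not extremal in this case either. In a product, each inequality belongs to one polygon. In the next construction, half of the new inequalities of each polygon serve again in the following one. Let $F_0=0$, $F_1=1$, $F_2=1,\dots$ be the Fibonacci numbers.

\begin{theorem}\label{th_two}
For fixed even $d$ and $k\to\infty$ one has $N_0(d,2,k)\ge(F_{d+1}-o(1))\,(k/d)^{d/2}$.
\end{theorem}
\begin{proof}
Fix $m\ge3$. For $\nu=1,\dots,a$ we construct a system \eqref{P} with $\nu(2m+1)$ inequalities, $x\in\R^{2\nu-2}$ and $y\in\R^3$. Some inequalities carry a {\em label}. Each of the labels $m+1,\dots,3m+1$ occurs once, and the inequalities with these labels are denoted, in this order, by
$$\alpha_0,\lambda_1,\alpha_1,\dots,\lambda_m,\alpha_m .$$
If $\nu>1$, each of the labels $1,\dots,m$ occurs once as well. We also construct a family $\I_\nu$ of regular sets of size $2\nu$ such that every $I\in\I_\nu$ satisfies:
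\begin{enumerate}[(a)]
\item The two highest labels in $I$ are consecutive and are not $m,m+1$. We call the two inequalities with these labels the {\em last pair}. All other labels in $I$ are at most $m$.
\item Deleting either member of the last pair from $I$ leaves a spanning set.
\end{enumerate}
We say that $I$ has {\em type} $i$ if it contains $\lambda_i$, and type $0$ if it contains none of the $\lambda_i$.

For $\nu=1$ take the inequalities $y_1+ty_2+t^2y_3\ge0$ with labels $t=m+1,\dots,3m+1$. Let $\I_1$ consist of the $2m$ consecutive pairs. Condition (b) is void, as there is no variable $x$.

To pass from $\nu$ to $\nu+1$, we append two variables $z=(z_1,z_2)$ to $x$. We add $2m+1$ copies of the sum of all present inequalities. The inequalities $\lambda_1,\dots,\lambda_m$ receive the new labels $1,\dots,m$, and the copies receive the new labels $m+1,\dots,3m+1$. To the left-hand side of each inequality $s$ with an old or new label we add a term $\eps_s\,e_s^Tz$, where
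$$\begin{array}{lll}
\eps_s=1,& e_s=(T^r,T^{2r})&\text{if $s$ has the new label $r$},\\[3pt]
\eps_s=\eps^{3m+2-\rho},& e_s=-(1,T^{\min\{i+1,m\}+1/2})&\text{if $s=\alpha_i$, with old label $\rho$},\\[3pt]
\eps_s=\eps^{3m+2-\rho},& e_s=-(1,0)&\text{if $s$ has an odd old label $\rho\le m$},\\[3pt]
\eps_s=\eps^{3m+2-\rho},& e_s=-(0,1)&\text{if $s$ has an even old label $\rho\le m$}.
\end{array}$$
We choose $T$ large first and $\eps>0$ small afterwards. After this step only the new labels are kept.

The family $\I_{\nu+1}$ consists of the sets $I\cup\{s,s'\}$, where $I\in\I_\nu$ has type $i$, and $s,s'$ have new labels $r,r+1$ with
\begin{equation}\label{eq_r}
i+2\le r\le m-1\qquad\text{or}\qquad m+1\le r\le3m .
\end{equation}
The only member of $I$ that can have a new label is $\lambda_i$, and $i<r$. Hence (a) holds, and these sets are pairwise different.

To prove regularity, let $\eps=0$ and substitute $z_1=T^{-r}\zeta_1$, $z_2=T^{-2r-1}\zeta_2$. Write $\varphi_t$ for the part of the left-hand side of inequality $t$ that involves the old variables. After scaling, the left-hand sides converge for $T\to\infty$ to
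$$\varphi_s+\zeta_1\ \text{ for $s$},\qquad\zeta_1+\zeta_2\ \text{ for $s'$},\qquad\zeta_2\ \text{ for new labels above $r+1$},\qquad\varphi_t\ \text{ for all other $t$}.$$
Take an old feasible point at which exactly $I$ is tight. There $\varphi_s>0$, and we put $\zeta_2=-\zeta_1=\varphi_s$. This shows that $I\cup\{s,s'\}$ is regular in the limit. It is therefore regular for large $T$, and it remains so for small $\eps>0$.

To prove (b), let $t\in\{s,s'\}$. We have to show that $I\cup\{t\}$ is spanning. Denote the last pair of $I$ by $\{\alpha,\lambda\}$, where $\lambda=\lambda_i$ if $i\ge1$, and $\lambda$ is the member with the higher old label if $i=0$.

The vectors $e_\alpha,e_\lambda,e_t$ positively span $\R^2$. This is clear for $i=0$. For $i\ge1$ we have $\alpha\in\{\alpha_{i-1},\alpha_i\}$. By \eqref{eq_r}, the slope of $-e_\alpha$ then lies strictly between $T^i$ and $T^r$, hence between the slopes of $e_\lambda$ and $e_t$.

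Now divide all coefficients of $z$ by $\eps_\alpha$, multiply inequality $\lambda$ by $\eps_\alpha/\eps_\lambda$, and multiply inequality $t$ by $\eps_\alpha$. Let $\eps\to0$. Then $\eps_\alpha/\eps_\lambda\to0$, and by (a) the $z$-terms of all other members of $I$ tend to zero. For $y=0$, the inequalities in $I\cup\{t\}$ thus converge to
$$G_{I\setminus\{\alpha,\lambda\}}\,x\ge0,\qquad G_\alpha x+e_\alpha^Tz\ge0,\qquad e_\lambda^Tz\ge0,\qquad e_t^Tz\ge0,$$
where $G$ and $x$ refer to the old system. As $I\setminus\{\lambda\}$ is spanning there, a strictly positive combination of its rows of $G$ vanishes. This gives $e_\alpha^Tz\ge0$. Hence $z=0$, and then $x=0$. So (b) holds for small $\eps$.

It remains to count. Let $\I_\nu$ contain $X_\nu$ sets of positive type and $Y_\nu$ sets of type $0$. The types $1,\dots,m$ occur equally often, so \eqref{eq_r} yields
$$X_{\nu+1}=2m\,(X_\nu+Y_\nu),\qquad Y_{\nu+1}=\frac1m\binom{m-2}2X_\nu+(m-2)\,Y_\nu,$$
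with $X_1=2m$ and $Y_1=0$. By induction, $X_\nu/m^\nu\to2F_{2\nu-1}$ and $Y_\nu/m^\nu\to F_{2\nu-2}$ as $m\to\infty$. Therefore $|\I_a|/m^a\to F_{2a+1}$. Take the largest $m$ with $a(2m+1)\le k$ and apply Proposition \ref{pr_proj}.
\end{proof}

For large even $d$, the coefficient of $(k/d)^{d/2}$ grows like $1.414^d$ in \cite{AmeZie99}, like $1.618^d$ in Theorem \ref{th_two}, and like $2.332^d$ in McMullen's bound (bases rounded).

\section{Consequences for the dual problem and for algorithms}

The dual cone projection problem of \cite{Loehne14} describes the polar of $K$ as
\begin{equation}\label{D}
\tag{P$^*$} K^*=\{-H^Tu:\;G^Tu=0,\;u\ge0\}.
\end{equation}
This is again a projection of a cone with $k$ inequalities. The resulting symmetry, which is familiar from the theory of extended formulations, takes the following form for \eqref{N}.

\begin{proposition}\label{pr_dual}
Let $d^*:=k-d+q-1$. Then $N_j(d,q,k)=N_{q-1-j}(d^*,q,k)$ for $0\le j<q$.
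\end{proposition}
\begin{proof}
Write a generic extremal instance in the form \eqref{P}, and let $(\bar x,\bar y)$ be strictly feasible. The equations $G^Tu=0$ and $u^TH\bar y=1$ define an affine space of dimension $k-n-1=d^*$. Its nonnegative part is bounded, because $u^TH\bar y=u^T(G\bar x+H\bar y)$. This polytope is mapped by $-H^T$ onto a base of $K^*$, whose $(q-1-j)$-faces correspond to the $j$-faces of $P[S]$. This proves one inequality. The other one follows from $q\le d^*<k$ and $(d^*)^*=d$.
\end{proof}

All previous results therefore have counterparts for problems with many nonnegative variables and few equations. For instance, let $S=\{x\in\R^k_+:\;Ax=b\}$ be bounded, where $A$ has rank $e\ge1$. If $q\gg\sqrt e$ and $k\gg(e+q)^3$, then the maximal number of minimal facets of the upper image is $(1-o(1))\,\mu_0(e+q-1,k)$. By geometric duality \cite{HeyLoe08,Loehne14}, these facets correspond to vertices of the lower image of the dual problem.

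Proposition \ref{pr_dual} also provides a second upper bound on $N_j$. A short argument shows that it is exact for faces of large dimension.

\begin{proposition}\label{pr_exact}
If $d/2\le j<q\le d<k$, then $N_j(d,q,k)=\mu_{q-1-j}(d^*,k)$.
\end{proposition}
\begin{proof}
The upper bound follows from Propositions \ref{pr_dual} and \ref{pr_gen}. For the lower bound consider the polynomials $\sum_{l=0}^dz_l\tau^l$ that are nonnegative at the points $\tau_s=(-1)^ss$, $s=1,\dots,k$. Squares of polynomials show that every set of at most $d/2$ of these inequalities is regular. As $n<d/2$, we can take $x=(z_1,z_3,\dots,z_{2n-1})$.

The rows of $G$ are $(-1)^ss\,(1,s^2,\dots,s^{2n-2})$. By Lagrange interpolation, the solutions of $G^Tu=0$ are, up to fixed positive factors in the coordinates, the vectors $(\pi(1^2),\dots,\pi(k^2))$ with a polynomial $\pi$ of degree at most $d^*$. The nonnegative solutions thus form the cone over a dual cyclic $d^*$-polytope with $k$ facets. The support of a $(q-1-j)$-face of this polytope has $d-j\le d/2$ elements, so it is regular. It is spanning, because it carries a positive dependence and any $n$ rows of $G$ are linearly independent. Now apply Proposition \ref{pr_proj}.
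\end{proof}

For algorithms, the results mean the following.
\begin{itemize}
\item For $q\gg\sqrt d$ and $k\gg d^3$ there are problems \eqref{VLP} whose feasible set has $(1-o(1))\,\mu_0(d,k)$ vertices, all but a fraction $o(1)$ of which are mapped to distinct vertices of the upper image. In this range, passing to the objective space does not reduce the worst-case number of vertices even by a constant factor.
\item If in addition $q\ll d$, a reduction of the worst case is guaranteed for the minimal faces of dimension at least $(\frac12+\eps)q$, and there is none, asymptotically, for those of dimension at most $(\frac12-\eps)q$.
\end{itemize}
The examples use coefficients of very different magnitudes and say nothing about typical data. It remains open whether $N_0(d,q,k)/\mu_0(d,k)$ tends to zero when $q\ll\sqrt d$ and $k\gg d^3$.

\begin{thebibliography}{99}

\bibitem{AdiSan16}
K.~A. Adiprasito and R.~Sanyal.
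Relative Stanley--Reisner theory and upper bound theorems for Minkowski sums.
{\em Publ. Math. Inst. Hautes \'Etudes Sci.}, 124:99--163, 2016.

\bibitem{AllGauKat11}
X.~Allamigeon, S.~Gaubert, and R.~D. Katz.
The number of extreme points of tropical polyhedra.
{\em J. Combin. Theory Ser. A}, 118:162--189, 2011.

\bibitem{AmeZie96}
N.~Amenta and G.~M. Ziegler.
Shadows and slices of polytopes.
In {\em Proc. 12th Annual ACM Symposium on Computational Geometry}, 1996.

\bibitem{AmeZie99}
N.~Amenta and G.~M. Ziegler.
Deformed products and maximal shadows of polytopes.
In {\em Advances in Discrete and Computational Geometry}, Contemp. Math. 223, pages 57--90. Amer. Math. Soc., 1999.

\bibitem{Benson98}
H.~P. Benson.
An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem.
{\em J. Global Optim.}, 13:1--24, 1998.

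\bibitem{Dauer93}
J.~P. Dauer.
On degeneracy and collapsing in the construction of the set of objective values in a multiple objective linear program.
{\em Ann. Oper. Res.}, 46--47:279--292, 1993.

\bibitem{Gruenbaum03}
B.~Gr\"unbaum.
{\em Convex Polytopes}. Springer, second edition, 2003.

\bibitem{HeyLoe08}
F.~Heyde and A.~L\"ohne.
Geometric duality in multiple objective linear programming.
{\em SIAM J. Optim.}, 19:836--845, 2008.

\bibitem{Loehne14}
A.~L\"ohne.
Projection of polyhedral cones and linear vector optimization.
arXiv preprint, June 2014.

\bibitem{Massart90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
{\em Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{McMullen70}
P.~McMullen.
The maximum numbers of faces of a convex polytope.
{\em Mathematika}, 17:179--184, 1970.

\bibitem{RoeSan12}
T.~R\"orig and R.~Sanyal.
Non-projectability of polytope skeleta.
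{\em Adv. Math.}, 229:79--101, 2012.

\bibitem{SanZie10}
R.~Sanyal and G.~M. Ziegler.
Construction and analysis of projected deformed products.
{\em Discrete Comput. Geom.}, 43:412--435, 2010.

\bibitem{Shephard68}
G.~C. Shephard.
A theorem on cyclic polytopes.
{\em Israel J. Math.}, 6:368--372, 1968.

\bibitem{Stengel99}
B.~von Stengel.
New maximal numbers of equilibria in bimatrix games.
{\em Discrete Comput. Geom.}, 21:557--568, 1999.

\bibitem{Ziegler95}
G.~M. Ziegler.
{\em Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\end{document}
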